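# Stability Margins Under Misalignment: Worst-Case Laws for Infinite-Horizon Linear-Quadratic Model Predictive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a model predictive game (MPG) controller solves its own model of a game and applies its own part of the equilibrium. Such controllers can destabilize a plant together even though each model stabilizes it alone. We determine how small a disagreement can do this, and how fast the resulting instability can be. We consider infinite-horizon, strongly monotone linear-quadratic games on a stable plant, with conjectures within relative distance $\delta$ of a reference game. We fix the number of agents, an upper bound $\alpha$ on the asymmetry angle of the reference game, and a lower bound $\theta$ on an angle that separates the agents' inputs. Without input constraints, the largest $\delta$ that guarantees stability in state dimension $d$ is $\Theta(1/d)$ for potential games ($\alpha=0$) and $e^{-\Theta(d)}$ for every $\alpha>0$. Over all dimensions, no positive $\delta$ is safe: as $\delta\to0$, the worst closed-loop spectral radius is $1+\Theta(e^{-\pi\theta/\delta})$ for potential games and $1+\Theta(\delta^{\pi/(2\alpha)})$ for $\alpha>0$. With convex input constraints, the worst growth factor for potential games with a fixed, sufficiently large bound on the condition number is $1+\Theta(\delta^2)$.

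## I. INTRODUCTION

A predictive controller that shares a plant with other decision makers needs a forecast of their actions. An MPG controller takes this forecast from an open-loop Nash equilibrium (NE), which it recomputes at every step. Its designer rarely knows the other agents' objectives exactly, and therefore needs to know how accurate the conjectured objectives must be.

Most stability results assume that all agents solve the same game. They rest on dissipativity [2], terminal costs [3], long horizons under spectral conditions [4], or filters that modify the equilibrium action [5]. The loss in performance caused by differing models is studied for network games in [6].

Yıldırım, Collins and Ferguson [1] showed that differing models can also cost stability. They exhibit two games, each stabilizing when shared, whose combination is unstable. They also give a sufficient linear matrix inequality (LMI) for the stability of the combination. The LMI takes all conjectures as data, so it tests one given deployment. It leaves open whether small errors are always harmless, and which properties of a game determine the error it tolerates.

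Questions of this type are classical for a single regulator. The linear-quadratic regulator (LQR) has plant-independent gain and phase margins [7], its output-feedback version has none [8], and decentralized LQR has them under structural conditions [9]. These margins concern perturbations of the input channels of one common design. In our problem each channel comes from a different design.

We approach the problem through Wiener–Hopf factorization [10]. Spectral factorization is known to be discontinuous in the uniform norm [11], and gain errors of rational functions are known to bound phase errors with a constant that depends on the degree [12]. These facts are the analytic precedents of our results for potential games.

For infinite-horizon, strongly monotone linear-quadratic (LQ) games on stable plants, we make three contributions:

1. We give an explicit misalignment margin for the unconstrained loop. We show that its dependence on the state dimension, $1/d$ for potential games and exponential otherwise, is unavoidable (Theorem 1).
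2. We determine, up to constant factors, the fastest instability that a misalignment $\delta$ can cause in the unconstrained loop, over all dimensions (Theorem 2).
3. For potential games of bounded condition number, we prove a global bound under convex input constraints. We show that constraints can raise the growth rate from exponentially small to order $\delta^2$ (Theorem 3).

The unconstrained bounds also cover unstable plants when every agent solves an LQR problem (Corollary 1). We make no claim about a fixed short horizon, for which the LMI of [1] remains the appropriate tool.

## II. MODEL SETUP

### A. Strongly Monotone LQ Games

There are $n\ge2$ agents acting on the plant

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^d,\quad u_t=(u_{1,t},\dots,u_{n,t})\in\mathbb R^m,$$

with spectral radius $\rho(A)<1$. Let $\Pi_i$ be the projector onto the input coordinates of agent $i$. A game $G$ assigns to agent $i$ the cost

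$$\mathcal J_i(u;x_0)=\sum_{k\ge0}\begin{bmatrix}x_k\\u_k\end{bmatrix}^{\!\top}W_i\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad u\in\ell^2,$$

with $W_i$ real and symmetric. The game has *common interest* if all $W_i$ are equal. It is in *standard form* if $W_i=\operatorname{diag}(Q_i,R_i)$ with $Q_i\succeq0$ and $R_i\succ0$.

We identify a sequence $u$ with the function $\sum_k u_k\zeta^k$ in the Hardy space $\mathcal H^2$, so $\zeta$ is the unit delay. Put $X=\zeta(I-\zeta A)^{-1}B$ and $Z=\operatorname{col}(X,I)$. One half of the pseudo-gradient $(\nabla_{u_i}\mathcal J_i)_i$ is

$$F(u;x_0)=\mathcal T_Hu+F_xx_0,$$

where $\mathcal T_H$ is the Toeplitz operator whose *symbol* on the unit circle $\mathbb T$ is

$$H=\sum_i\Pi_iZ^*W_iZ. \tag{1}$$

The game is strongly monotone exactly when $\operatorname{Re}H:=(H+H^*)/2\succ0$ on $\mathbb T$. It then has a unique NE. It is a potential game exactly when $H=H^*$.

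Let $\mathsf P$ be the projection of $L^2(\mathbb T)$ onto $\zeta\mathcal H^2$, with the measure on $\mathbb T$ normalized. Call $\psi$ *coanalytic* if $\mathsf P\psi=0$.

**Definition 1** (Factor). Let $N$ be a continuous matrix function with $\operatorname{Re}N\succ0$ on $\mathbb T$. Its *factor* is the matrix function $Y$ with entries in $\mathcal H^2$ such that $Y(0)=I$ and $NY$ is coanalytic.

The factor exists and is unique because $z\mapsto\mathsf P(Nz)$ is strongly monotone on $\zeta\mathcal H^2$. The next two propositions use standard arguments, given in Appendix A.

**Proposition 1.** *The unconstrained NE of a strongly monotone game is $u_k=Lx_k$ for a matrix $L$ with $\rho(A+BL)<1$. The return difference $D=I-LX$ is analytic and invertible on the closed unit disc, and $D^{-1}$ is the factor of $H$. There is a Blaschke product $b$ of degree $d$ such that $\bar bZD^{-1}$ is coanalytic.*

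Consequently, suppose that $H$ is a coanalytic function times a rational function that is analytic and invertible on the closed disc and equals $I$ at $0$. Then the latter function is $D$.

**Proposition 2.** *Let $p$ be a real polynomial of degree at most $q$ with no zeros in the closed disc. There is a stable plant of dimension $m(q+1)$ with the following property. Suppose $|p|^2H$ is a trigonometric polynomial of degree at most $q$ with real coefficients, and the diagonal blocks of $H$ are Hermitian and positive definite on $\mathbb T$. Then $H$ is the symbol of a game in standard form on this plant. If $H=H^*\succ0$, the game can be taken to have common interest.*

Any finite family of real rational functions without poles on $\mathbb T$ admits a common pair $(p,q)$. We can therefore specify examples through their symbols.

### B. MPG Controllers with Misspecifications

As in [1], agent $j$ knows the plant and holds a conjectured game $G^{(j)}$. At each step it solves this game from the measured state and applies its own first action. Without constraints, the closed loop is

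$$x_{t+1}=A^\circ x_t,\qquad A^\circ=A+B\sum_j\Pi_jL^{(j)},\qquad \rho^\circ:=\rho(A^\circ).$$

We have $\det(I-aA^\circ)=\det(I-aA)\det\sum_j\Pi_jD^{(j)}(a)$. Hence, for $0<|a|\le1$, the number $1/a$ is an eigenvalue of $A^\circ$ if and only if

$$\text{there is } w\neq0 \text{ with } \Pi_jD^{(j)}(a)\,w=0\text{ for all }j. \tag{2}$$

By Proposition 1, every strongly monotone conjecture is stabilizing when all agents share it. Any instability is therefore caused by disagreement.

A game with horizon $K$, whose terminal cost is the cost of the free response, is the restriction of our game to inputs supported on $K$ steps. By strong monotonicity its NE converges to ours as $K\to\infty$. For a fixed plant and fixed conjectures, $\rho^\circ<1$ and $\rho^\circ>1$ thus persist for all sufficiently long horizons. They also decide local stability when the input sets contain the origin in their interior.

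### C. Measuring Misalignment

We compare the conjectures with a strongly monotone *reference game* $G$ with symbol $H$. It may be the true game or any other centre for the conjectures. For a matrix function $E$, write

$$\|E\|_G=\max_{\mathbb T}\big\|(\operatorname{Re}H)^{-1/2}E\,(\operatorname{Re}H)^{-1/2}\big\|.$$

Let $\angle(v,w)=\arccos\big(|v^*w|/(|v||w|)\big)$. This is a metric on complex lines, in which a curve $\xi$ has speed at most $|\dot\xi|/|\xi|$. The angle to a subspace is the least angle to its vectors.

**Definition 2** (Misalignment, asymmetry, separation).

- The *misalignment* is $\max_j\|H^{(j)}-H\|_G$.
- The *asymmetry* $\alpha(G)\in[0,\pi/2)$ is given by $\tan\alpha(G)=\|H-\operatorname{Re}H\|_G$.
- Define the symmetric matrix $\Sigma\succ0$ by $v^\top\Sigma v=\min\{\langle\mathcal T_Hu,u\rangle:u_0=v\}$. The *separation* is
$$\theta(G)=\min_{v\in\mathbb C^m\setminus\{0\}}\ \max_j\ \angle\big(v,\Sigma^{1/2}\ker\Pi_j\big).$$

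Potential games are those with $\alpha(G)=0$. The separation is small when some agents' first moves can nearly substitute for the others'. If $\Sigma$ is block diagonal, then $\theta(G)=\theta_n:=\arcsin(n^{-1/2})$.

All three quantities are controlled by the usual constants. If $\mathcal T_H$ is $\mu$-strongly monotone with norm at most $\chi\mu$, then $\mu I\preceq\Sigma\preceq\chi\mu I$, so $\sin\theta(G)\ge(n\chi)^{-1/2}$. Also $\tan\alpha(G)\le\chi$, and the misalignment is at most $\max_j\|\mathcal T_{H^{(j)}}-\mathcal T_H\|/\mu$.

## III. STABILITY ANALYSIS

### A. Motivating Example

Consider $q$ moving averages with dyadic time constants, and their sum:

$$g_k(\zeta)=\frac{2^{-k}\zeta}{1-(1-2^{-k})\zeta},\qquad g=\sum_{k=1}^qg_k .$$

At $\zeta=e^{\mathrm i\omega}$, with $t=|\sin\omega|$, the denominator of $g_k$ has modulus at least $\max(2^{-k},t)$. Thus $|\operatorname{Im}g_k|\le\min(2^kt,\,2^{-k}/t)$, and

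$$g(0)=0,\qquad g(1)=q,\qquad |g_k|\le1\ \text{ and }\ \sum_k|\operatorname{Im}g_k|\le4\ \text{ on }\mathbb T. \tag{3}$$

Take two agents with scalar inputs. Let $q\ge18$, $\delta=17/q$, $f=2g/q$, and

$$\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad H=(1+|f|^2)I,\qquad E=(f-\bar f)\Omega .$$

The function $E$ is Hermitian and $\|E\|\le16/q<\delta$. By Proposition 2, the two functions $(H\pm E/\delta)/2$ are the symbols of LQR costs $\mathcal J_+$ and $\mathcal J_-$ on a plant of dimension $2q+2$. The reference game has the common cost $\mathcal J_++\mathcal J_-$, and its separation is $\pi/4$.

The agents disagree about one trade-off weight. Agent 1 has the cost $(1+\delta)\mathcal J_++(1-\delta)\mathcal J_-$, and agent 2 has the cost $(1-\delta)\mathcal J_++(1+\delta)\mathcal J_-$. Each believes that the other shares its cost. The conjectured symbols are

$$H\pm E=(I\pm f\Omega)^*(I\pm f\Omega). \tag{4}$$

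By the maximum principle, $|\operatorname{Im}f|<1$ on the closed disc, so $\det(I\pm f\Omega)=1+f^2$ has no zeros there. Hence $D^{(1)}=I+f\Omega$ and $D^{(2)}=I-f\Omega$. The rows that the agents apply form the matrix

$$\Pi_1D^{(1)}+\Pi_2D^{(2)}=\begin{bmatrix}1&-f\\-f&1\end{bmatrix}.$$

Since $f(0)=0$ and $f(1)=2$, this matrix is singular at some $a\in(0,1)$. By (2), the loop is unstable. Thus two optimal regulators whose weights differ by an arbitrarily small relative amount can destabilize a stable plant.

### B. Stability Conditions

An *instance* consists of a plant, a reference game, and $n$ conjectures.

**Assumption 1.** The instance has *type* $(n,\alpha,\theta,\delta)$, where $0\le\alpha<\pi/2$, $\theta>0$ and $0<\delta<1$. This means:

- (i) $\rho(A)<1$ and $G$ is strongly monotone;
- (ii) $\alpha(G)\le\alpha$ and $\theta(G)\ge\theta$;
- (iii) the misalignment is at most $\delta$.

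Every conjecture is then strongly monotone. The conjectures need not be potential games, even when $\alpha=0$.

**Theorem 1** (Guaranteed margin). *Consider instances without input constraints.*

*(i) An instance of type $(n,\alpha,\theta,\delta)$ and state dimension $d$ has $\rho^\circ<1$ whenever*

$$\frac{\delta}{1-\delta}\le\frac{\theta}{\pi d}\,e^{-2\pi nd\tan\alpha}. \tag{5}$$

*(ii) Let $n\ge2$ and $\theta\le\theta_n$. For every integer $q\ge1$ for which the stated $\delta$ is less than one, there is an instance of type $(n,\alpha,\theta,\delta)$ in standard form with $\rho^\circ>1$ and*

$$d=2q+2,\quad\delta=\frac{17}{q}\qquad\text{if }\alpha=0,$$

$$d=4q+2,\quad\delta=\frac{3}{\cos\alpha}\Big(1+\frac{\alpha}{16}\Big)^{-2q}\qquad\text{if }\alpha>0.$$

For fixed $n$, $\alpha$ and $\theta\le\theta_n$, the best guaranteed margin is therefore $\Theta(1/d)$ if $\alpha=0$, and $e^{-\Theta(d)}$ otherwise. For two agents, a potential reference game and block-diagonal $\Sigma$, condition (5) reads

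$$\delta\le\frac1{4d+1}.$$

Condition (5) does not involve the distance of any pole from the unit circle. Each conjecture enters only through its own distance to the reference game, so each agent can be checked separately.

The next theorem describes what happens when the dimension is unrestricted.

**Theorem 2** (Worst-case instability). *Let $0<\delta\le1/2$. Let $\rho^\star$ be the supremum of $\rho^\circ$ over unconstrained instances of type $(n,\alpha,\theta,\delta)$, in all state and input dimensions.*

*(i) If $\alpha=0$, there are absolute constants $c,C>0$ such that*

$$c\,e^{-\pi\theta/\delta}\le1-1/\rho^\star\le C\,e^{-\pi\theta/\delta}.$$

*(ii) If $\alpha>0$, there are $c,C>0$, depending only on $\alpha$, such that*

$$c\,\delta^{\pi/(2\alpha)}\le1-1/\rho^\star\le C\,(\delta/\theta)^{\pi/(2\alpha)}.$$

*The lower bounds are asserted for $\theta\le\theta_n$, and are achieved by instances in standard form.*

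The proofs are in Appendices B–D. They show that an unstable pole requires some agent's return difference to turn a vector by the angle $\theta$ relative to the reference. In a potential game, misalignment produces a turn of about $\delta/\pi$ per unit of logarithmic time scale. This gives the time constant $e^{\pi\theta/\delta}$. Each state contributes only a bounded range of scales, which gives the margin $1/d$. With asymmetry $\alpha$, the turn produced at time scale $T$ can be amplified by $T^{2\alpha/\pi}$, which gives the power law.

**Corollary 1** (Unstable plants). *Let $(A,B)$ be stabilizable, with $A$ not necessarily stable. Let $Q\succeq0$, $R\succ0$, and let $(A,Q)$ be detectable. Suppose agent $j$ applies its own rows of the LQR gain for weights satisfying*

$$(1-\delta)Q\preceq Q^{(j)}\preceq(1+\delta)Q,\qquad(1-\delta)R\preceq R^{(j)}\preceq(1+\delta)R,$$

*where $0<\delta\le1/2$. Compute the separation $\theta$ from $\Sigma=R+B^\top PB$, where $P$ is the stabilizing Riccati solution for $(Q,R)$. The loop is stable if $\delta\le\theta/(\theta+\pi d)$. In any dimension, $\rho^\circ>1$ implies $1-1/\rho^\circ\le Ce^{-\pi\theta/\delta}$.*

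*Proof.* Let $L$ be the LQR gain for $(Q,R)$ and substitute $u=Lx+v$. This gives common-interest games on the stable plant $(A+BL,B)$, with gains $L^{(j)}-L$ and the same closed loop. Completing the square shows that the reference symbol is the constant $\Sigma$. The bounds on the weights give misalignment at most $\delta$. Apply Theorems 1 and 2. ∎

### C. Input Constraints

Now let all games include the constraints $u_{i,k}\in\mathcal U_i$, where the sets $\mathcal U_i$ are closed, convex, contain the origin, and are known to all agents. We also allow the classical exponential weighting of stage costs [13].

**Theorem 3** (Constrained potential games).

*(i) Let $\rho(A)<\beta\le1$, and let every agent multiply stage $k$ of its conjectured game by $\beta^{-2k}$. Suppose that, on the plant $(A/\beta,B/\beta)$, the reference game is a potential game with $\mu I\preceq H\preceq\chi\mu I$ for some $\mu>0$, and the misalignment is at most $\delta\in(0,1/2]$. Then there is a constant $M$, depending on the instance, such that*

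$$|x_t|\le M\big[\beta(1+12n\chi^3\delta^2)\big]^t\,|x_0|\qquad\text{for all }x_0\text{ and }t.$$

*(ii) There are absolute constants $\chi,c,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$, some two-agent instance satisfying the hypotheses of (i) with $\beta=1$ has a trajectory $x_t=\rho^tx_0\ne0$ with $\rho\ge1+c\delta^2$. Its games have common interest and are in standard form, and its input sets are polyhedral cones.*

The proof is in Appendix E. Part (i) gives global exponential stability whenever $\beta(1+12n\chi^3\delta^2)<1$. Part (ii) shows that the exponentially small rate of Theorem 2(i) does not survive constraints. In that example the constraints are active at the origin, and the dimensions grow as $\delta\to0$.

### D. Triopoly Example

In the preceding lower bounds, the reference game is a centre for the conjectures. Misalignment of order $1/d$ also destabilizes when the reference is the true game and every agent's own cost is exact.

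Three firms have the Cournot stage costs $2u_i(u_1+u_2+u_3)$, written in deviations from equilibrium. This is a potential game with $H=I+\mathbf 1\mathbf 1^\top$. Firm 2 knows the game. Firms 1 and 3 slightly misjudge how firm 2 responds to the difference of their outputs. With $w=e_1-e_3$ and $\varepsilon=3/q$, their symbols are

$$H^{(1)}=H+\varepsilon(g-\bar g)e_2w^\top,\qquad H^{(3)}=H-\varepsilon(g-\bar g)e_2w^\top .$$

Only the row of firm 2 is wrong. Proposition 2 realizes the conjectured costs of firm 2 in dimension $3q+3$. By (3), the misalignment is at most $8\varepsilon\sqrt{3/2}\le30/q$. Take $q>30$.

Let $y=H^{-1}e_2=(-1,3,-1)/4$. Since $w^\top y=0$,

$$H^{(1)}=H(I-\varepsilon\bar g\,yw^\top)(I+\varepsilon g\,yw^\top).$$

Thus $D^{(1)}=I+\varepsilon g\,yw^\top$. Likewise $D^{(3)}=I-\varepsilon g\,yw^\top$, and $D^{(2)}=I$. Condition (2) holds for $w$ when $\varepsilon g(a)=2$, which has a solution $a\in(0,1)$. The market is unstable for every such $q$.

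## IV. CONCLUSION

We determined how much objective misspecification infinite-horizon, strongly monotone LQ MPG controllers tolerate in the worst case. No margin holds in all dimensions. Without constraints, potential games have a margin of order $1/d$, and small errors can destabilize them only at an exponentially slow rate. Any fixed asymmetry makes the margin exponentially small in $d$ and the growth rate a power of the error. Input constraints also produce a power law, even for potential games. The sharp rates for constrained games with $\alpha>0$, and bounds that are uniform over finite horizons, remain open.

## APPENDIX

### A. Proofs of Propositions 1 and 2

*1) Proposition 1:* Component $k$ of $F(u;x_0)$ equals component $0$ of $F$ evaluated at the state $x_k$ and the tail $(u_k,u_{k+1},\dots)$. Tails of equilibria are therefore equilibria. The NE is linear in $x_0$, so $u_k=Lx_k$. All its state trajectories are square summable, so $\rho(A+BL)<1$.

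With $X_L=\zeta(I-\zeta(A+BL))^{-1}B$, we have $ZD^{-1}=\operatorname{col}(X_L,I+LX_L)$. From $x_0=0$, the input $D^{-1}v$ plays $v$ at time $0$ and the NE afterwards. Components $k\ge1$ of $F$ vanish on this input, that is, $\mathsf P(HD^{-1}v)=0$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A+BL$. Each entry of $ZD^{-1}$ is a polynomial of degree at most $d$ divided by $\prod_k(1-\lambda_k\zeta)$. Take $b=\prod_k(\zeta-\bar\lambda_k)/(1-\lambda_k\zeta)$. Then $b^{-1}ZD^{-1}$ is bounded and analytic outside the disc, and $b^{-1}=\bar b$ on $\mathbb T$. ∎

*2) Proposition 2:* Let $y=u/p$ and take the state $x_t=(y_{t-1},\dots,y_{t-q-1})$. This plant is stable. Let $H_i$ be the Hermitian function whose $i$th block row is that of $H$ and whose complementary principal block is a large constant multiple of $I$. Then $H_i\succ\epsilon I$ for some $\epsilon>0$. If $H=H^*\succ0$, take $H_i=H$ instead.

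The matrix Fejér–Riesz theorem [14] states that a positive definite trigonometric matrix polynomial of degree at most $q$ equals $C^*C$ for an outer matrix polynomial $C$ of degree at most $q$. The factor with $C(0)\succ0$ is unique, and is therefore real when the data are real. Write $|p|^2(H_i-\epsilon I)=C_i^*C_i$. The signal $\zeta C_iy$ has the form $\hat C_ix_t$ for a constant matrix $\hat C_i$. With $Q_i=\hat C_i^\top\hat C_i$ and $R_i=\epsilon I$ we get $Z^*W_iZ=H_i$, so (1) gives $H$. ∎

### B. Instability Requires a Rotation

This subsection prepares the upper bounds in Theorems 1 and 2. It has three parts.

*1) Normalization:* Split the state into the $n$ contributions $X\Pi_iu$. This defines a stable plant of dimension $nd$. Let $\hat Z=\operatorname{col}(Z\Pi_1,\dots,Z\Pi_n)$, and let $\hat W$ have $(i,l)$ block $W_i$. Then $H=\hat Z^*\hat W\hat Z$. Hence $\operatorname{Re}H$ is the symbol of a common-interest game on the split plant. Let $D_0$ and $b_0$ be its return difference and Blaschke product, so $\deg b_0=nd$.

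The function $D_0^{-*}(\operatorname{Re}H)D_0^{-1}$ is coanalytic and Hermitian, so it is a constant $\Sigma_0\succ0$. Thus $\langle\mathcal T_Hu,u\rangle=\|\Sigma_0^{1/2}D_0u\|^2$ for real $u$. Minimizing subject to $u_0=v$ shows that $\Sigma_0=\Sigma$.

Put $S=\Sigma^{1/2}D_0$, so that $S^*S=\operatorname{Re}H$, and define

$$N=S^{-*}HS^{-1}=I+J,\qquad N_j=S^{-*}H^{(j)}S^{-1}=N+E_j .$$

On $\mathbb T$ we have $J^*=-J$, $\|J\|\le\tan\alpha$ and $\|E_j\|\le\delta$. The factors of $N$ and $N_j$ are

$$Y=SD^{-1}\Sigma^{-1/2},\qquad Y_j=S(D^{(j)})^{-1}\Sigma^{-1/2}.$$

Both are analytic and invertible on the closed disc. Adjoints of analytic functions are coanalytic. Proposition 1, formula (1) and the identity $H=\hat Z^*\hat W\hat Z$ therefore show that

$$\bar b_0J\quad\text{and}\quad\bar bE_jY\quad\text{are coanalytic.} \tag{6}$$

*2) The rotation:* Let (2) hold at $a$ with vector $w$. Choose $j$ such that $\Sigma^{1/2}D(a)w$ makes an angle of at least $\theta$ with $\Sigma^{1/2}\ker\Pi_j$. Along the radius $\zeta=ra/|a|$, define

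$$\xi(r)=Y(\zeta)^{-1}Y_j(\zeta)\,\Sigma^{1/2}D^{(j)}(a)w,\qquad0\le r\le|a| .$$

Then $\xi(0)\in\Sigma^{1/2}\ker\Pi_j$ and $\xi(|a|)=\Sigma^{1/2}D(a)w$. Write $\Lambda=Y'Y^{-1}$ and $\Lambda_j=Y_j'Y_j^{-1}$. Since $(Y^{-1}Y_j)'=Y^{-1}(\Lambda_j-\Lambda)Y\cdot Y^{-1}Y_j$, we obtain

$$\theta\le\angle\big(\xi(0),\xi(|a|)\big)\le\int_0^{|a|}\big\|Y^{-1}(\Lambda_j-\Lambda)Y\big\|\,dr. \tag{7}$$

*3) Its speed:* Fix a point $\zeta_0$ of the open disc. A tilde denotes composition with the disc automorphism $\zeta\mapsto(\zeta+\zeta_0)/(1+\bar\zeta_0\zeta)$. This operation preserves analyticity, coanalyticity and pointwise bounds on $\mathbb T$. For a vector $e$, put

$$z=\tilde Y_j\,Y_j(\zeta_0)^{-1}Y(\zeta_0)e-\tilde Ye\ \in\ \zeta\mathcal H^2 .$$

Then

$$\mathsf P(\tilde N_jz)=-\mathsf P(\tilde E_j\tilde Ye),\qquad z'(0)=(1-|\zeta_0|^2)\,[(\Lambda_j-\Lambda)Y](\zeta_0)\,e. \tag{8}$$

Pair the first identity with $z$ and use $\operatorname{Re}\tilde N_j\succeq(1-\delta)I$. This gives

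$$(1-|\zeta_0|^2)\,\big|[(\Lambda_j-\Lambda)Y](\zeta_0)e\big|\le\|z\|_2\le\frac{\|\mathsf P(\tilde E_j\tilde Ye)\|_2}{1-\delta}. \tag{9}$$

The same argument with $(I,N)$ in place of $(N,N_j)$, using $\operatorname{Re}N=I$, gives

$$(1-|\zeta_0|^2)\,|\Lambda(\zeta_0)e|\le\|\mathsf P(\tilde Je)\|_2. \tag{10}$$

### C. Proof of Theorem 1

*1) The contribution of each state:* Let $b$ be a Blaschke product of positive degree, and let $\psi$ be bounded with $\bar b\psi$ coanalytic. Then

$$\mathsf P\tilde\psi=\mathsf P\big((\tilde b-b(\zeta_0))\,\bar{\tilde b}\,\tilde\psi\big),\qquad\|\tilde b-b(\zeta_0)\|_2^2=1-|b(\zeta_0)|^2 .$$

Hence

$$\|\mathsf P\tilde\psi\|_2\le\|\psi\|_\infty\sqrt{1-|b(\zeta_0)|^2}. \tag{11}$$

Along any radius,

$$\int_0^1\frac{\sqrt{1-|b|^2}}{1-r^2}\,dr<\pi\deg b. \tag{12}$$

Indeed, $\sqrt{1-|b|^2}$ is at most the sum of the same expression over the factors of $b$. For a factor whose zero has modulus $l$, the integrand is at most $\sqrt{1-l^2}\big/\big((1-lr)\sqrt{1-r^2}\big)$. The integral of this function over $(-1,1)$ is $\pi$.

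*2) Part (i):* By (6) and (10)–(12), the integral of $\|\Lambda\|$ along any radius is at most $\pi nd\tan\alpha$. Grönwall's inequality gives $\|Y^{\pm1}\|\le M:=e^{\pi nd\tan\alpha}$ on the closed disc.

Suppose $\rho^\circ\ge1$. Apply (11) to $\psi=E_jYe$, which satisfies $\|\psi\|_\infty\le\delta M|e|$. Then (7), (9) and (12) give

$$\theta<\pi dM^2\,\frac{\delta}{1-\delta}.$$

This contradicts (5).

*3) A family of asymmetric games:* It suffices to construct two-agent examples with diagonal $\Sigma$. Further agents can be added by appending an identity block to every symbol and zero columns to $B$. This gives separation $\theta_n$ and leaves $d$, $\rho^\circ$, the asymmetry and the misalignment unchanged. The case $\alpha=0$ of part (ii) is then Section III-A.

Let $\alpha>0$, $v=(1,1)/\sqrt2$ and $v_\perp=(-1,1)/\sqrt2$. Let $h$ be real rational, analytic and zero-free on the closed disc, with $h(0)=1$ and $|\arg h|\le\alpha/2$ on $\mathbb T$. Put $\varepsilon=\delta\cos\alpha$ and

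$$U=h\,vv^\top+h^{-1}v_\perp v_\perp^\top,\qquad H=U^*U^{-1},\qquad H^{(1)},H^{(2)}=H\pm\varepsilon v_\perp v^\top .$$

The eigenvalues of $H$ are $\bar h/h$ and $h/\bar h$, and $\operatorname{Re}H=\cos(2\arg h)I\succeq(\cos\alpha)I$. Thus the asymmetry is at most $\alpha$, the misalignment is at most $\delta$, and $\Sigma$ is a multiple of $I$. All three symbols have real positive diagonal entries, so Proposition 2 applies.

Write $\varepsilon|h|^2=\bar f+c_0+f$, where $f=\mathsf P(\varepsilon|h|^2)$ and $c_0=\varepsilon\|h\|_2^2$. Since $(v_\perp v^\top)^2=0$,

$$H\pm\varepsilon v_\perp v^\top=U^*\big(I\pm(c_0+\bar f)v_\perp v^\top\big)\cdot\big(I\pm fv_\perp v^\top\big)U^{-1}.$$

The return differences are therefore $(I\pm fv_\perp v^\top)U^{-1}$. Condition (2) holds with $w=U(a)v$ whenever $f(a)=1$.

On $\mathbb T$ we have $|h|^2\cos\alpha\le\operatorname{Re}h^2$, and $h^2$ has mean $1$. Hence $c_0\le\delta<1$. For $r\in(0,1]$, subharmonicity of $|h|^2$ gives $c_0+2f(r)\ge\varepsilon h(r)^2$. Since $f(0)=0$, the intermediate value theorem yields

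$$h(r)^2\ge\frac{3}{\delta\cos\alpha}\quad\Longrightarrow\quad\rho^\circ>\frac1r. \tag{13}$$

*4) Part (ii) for $\alpha>0$:* Take $h=\prod_{k=1}^q(1+\eta g_k)$ with $\eta=\alpha/16$. By (3), $|\arg h|\le2\eta\sum_k|\operatorname{Im}g_k|\le\alpha/2$. Since $h(1)=(1+\eta)^q$, implication (13) applies with $r=1$. In Proposition 2, take for $p$ the product of the numerator and denominator of $h$. The degree bound is $2q$, so $d=4q+2$. ∎

### D. Proof of Theorem 2

For the upper bounds, let $1/a$ be an eigenvalue of $A^\circ$ with $|a|<1$.

*1) Upper bound for $\alpha=0$:* Here $N=Y=I$. The estimates below do not use real coefficients, so we may rotate the disc and assume $a>0$. Parametrize the radius by $r=\tanh(s/2)$, and take $\zeta_0=r$ and $e=\xi(r)$ in (8). With a dot for $d/ds$, equations (8) and (9) give

$$z'(0)=2\dot\xi,\qquad z=-\mathsf P(\tilde E_j\xi)-\mathsf P(\tilde E_jz),\qquad\|z\|_2\le2\delta|\xi| .$$

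Let $E_0(s)$, $E_{\cos}(s)$ and $E_{\sin}(s)$ be the means of $\tilde E_j(e^{\mathrm i\omega})$ against $1$, $\cos\omega$ and $\sin\omega$. Taking the first Fourier coefficient of $z$ gives

$$\big|\dot\xi+\tfrac12(E_{\cos}-\mathrm iE_{\sin})\xi\big|\le\delta^2|\xi|,\qquad|\dot\xi|\le\delta|\xi| .$$

We have $\|E_0\|\le\delta$ and $\|E_{\sin}\|\le2\delta/\pi$.

The automorphisms with $\zeta_0=\tanh(s/2)$ form a group in $s$. Hence $E_0(s+\sigma)$ is the Poisson integral of $\tilde E_j$ at $\tanh(\sigma/2)$. Differentiating at $\sigma=0$ gives $\dot E_0=E_{\cos}$.

The term $E_{\cos}$ therefore cancels in the derivative of $\hat\xi=(I+E_0/2)\xi$:

$$\Big|\frac{d\hat\xi}{ds}\Big|\le\Big(\frac\delta\pi+\frac32\delta^2\Big)|\xi|\le\Big(\frac\delta\pi+3\delta^2\Big)|\hat\xi| .$$

Also $\angle(\xi,\hat\xi)\le\delta$. With $a=\tanh(s_a/2)$, the first inequality in (7) yields

$$\theta\le2\delta+(\delta/\pi+3\delta^2)\,s_a .$$

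Thus $s_a\ge\pi\theta/\delta-3\pi^2\theta-2\pi$. Since $\theta\le\pi/2$ and $1-a\le2e^{-s_a}$, the bound follows.

*2) Growth of the factor for $\alpha>0$:* We claim that

$$\|Y(\zeta_0)^{\pm1}\|\le C_\alpha(1-|\zeta_0|^2)^{-\alpha/\pi}\qquad(|\zeta_0|<1). \tag{14}$$

The factor of $\tilde N$ is $\tilde YY(\zeta_0)^{-1}$, and its value at $-\zeta_0$ is $Y(\zeta_0)^{-1}$. It therefore suffices to bound $Y(\zeta_0)$ using only $J^*=-J$ and $\|J\|\le\tau:=\tan\alpha$. We do this by a two-constants argument in a complex parameter.

Let $\mathcal K$ be the compression of $J$ to $\zeta\mathcal H^2$. It is skew-adjoint with norm at most $\tau$. Fix unit vectors $e,e'$. For $\operatorname{Re}\lambda>0$ or $|\lambda|<1/\tau$, define

$$y_\lambda=e-\lambda(I+\lambda\mathcal K)^{-1}\mathsf P(Je),\qquad\Phi(\lambda)=\langle y_\lambda(\zeta_0),e'\rangle .$$

The function $\Phi$ is holomorphic, $(I+\lambda J)y_\lambda$ is coanalytic, and $y_1=Ye$.

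First let $\lambda=\mathrm it$ with $|t|<1/\tau$. Then $N_\lambda=I+\lambda J$ is Hermitian and lies between $(1-|t|\tau)I$ and $2I$. The integrable function $y_\lambda^*N_\lambda y_\lambda$ is real and has no Fourier coefficients of positive index, so it is constant. Its value is at most $2$, because $y_\lambda$ minimizes $\langle N_\lambda y,y\rangle$ over $e+\zeta\mathcal H^2$. The resulting bound on $|y_\lambda|$ passes from $\mathbb T$ to the disc, so

$$|\Phi(\mathrm it)|^2\le\frac{2}{1-|t|\tau}. \tag{15}$$

Next let $\operatorname{Re}\lambda>0$ and $\ell=(1-|\zeta_0|^2)^{-1/2}$. On $\zeta\mathcal H^2$, the functional $y\mapsto\langle y(\zeta_0),e'\rangle$ is represented by a vector $k$ with $\|k\|_2\le\ell$. For $l=0,\dots,3$, put

$$w_l=\mathsf P(Je)/\tau+\mathrm i^lk/\ell,\qquad c_l(\lambda)=\big\langle(\lambda^{-1}+\mathcal K)^{-1}w_l,w_l\big\rangle .$$

Then $\operatorname{Re}c_l\ge0$ and $|c_l(1)|\le4$. Polarization gives

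$$\Phi=\langle e,e'\rangle-\frac{\tau\ell}{4}\sum_l\mathrm i^lc_l .$$

Since $|1+c_l|\ge\max(1,|c_l|)$, the function $\Psi=\Phi/\prod_l(1+c_l)$ satisfies $|\Psi|\le(1+\tau)\ell$ and $|\Psi|\le|\Phi|$ on the right half-plane.

A bounded holomorphic function on this half-plane satisfies Jensen's inequality [15]:

$$\log|\Psi(1)|\le\int_{\mathbb R}\log|\Psi(\mathrm it)|\,\frac{dt}{\pi(1+t^2)} .$$

By (15), the interval $|t|<\cot\alpha$ contributes at most a constant depending on $\alpha$. Its complement has weight $2\alpha/\pi$. Hence $|\Phi(1)|\le5^4|\Psi(1)|\le C_\alpha\ell^{2\alpha/\pi}$, which proves (14).

*3) Upper bound for $\alpha>0$:* The function $\tilde N\tilde Ye$ is coanalytic and $\|N\|\le\sec\alpha$. Therefore

$$\|\tilde Ye\|_2^2=\operatorname{Re}\langle\tilde N\tilde Ye,\tilde Ye\rangle=\operatorname{Re}\langle\tilde N\tilde Ye,Y(\zeta_0)e\rangle\le\sec\alpha\,\|\tilde Ye\|_2\,|Y(\zeta_0)e| .$$

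By (9) and (14), the integrand in (7) is at most $2\delta\sec\alpha\,C_\alpha^2(1-r^2)^{-1-2\alpha/\pi}$. Integration gives $\theta\le C'_\alpha\,\delta\,(1-|a|)^{-2\alpha/\pi}$, which is the asserted bound.

*4) Lower bound for $\alpha>0$:* We use the following approximation. A function with real Taylor coefficients that is analytic beyond the closed disc is a uniform limit there of real polynomials that agree with it at $0$ and at one given point of $(0,1]$. To see this, truncate the Taylor series and add a multiple of $\zeta$.

Define $r\in(0,1)$ by $1-r^2=(\delta\cos\alpha/3)^{\pi/(2\alpha)}$. The function $\big((1+r\zeta)/(1-r\zeta)\big)^{\alpha/\pi}$ has argument strictly between $\pm\alpha/2$ on the closed disc. Let $h$ be a sufficiently close polynomial approximation that agrees with it at $0$ and $r$. Then $h(r)^2\ge(1-r^2)^{-2\alpha/\pi}$, so (13) gives $1-1/\rho^\circ\ge1-r\ge(1-r^2)/2$.

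*5) Lower bound for $\alpha=0$:* Give each agent a scalar input. Define $\kappa\ge0$ by $1-(n-1)\kappa=n\sin^2\theta$, and let

$$\Gamma=(1+\kappa)I-\kappa\mathbf 1\mathbf 1^\top,\qquad H=\Sigma=\Gamma^{-1}.$$

The hyperplane $\Sigma^{1/2}\ker\Pi_j$ has unit normal $\nu_j=\Gamma^{1/2}e_j$. The least eigenvalue of $\Gamma$ is $n\sin^2\theta$, so every unit vector $y$ satisfies $\sum_j|\nu_j^\top y|^2\ge n\sin^2\theta$. The vector $v=\mathbf 1/\sqrt n$ satisfies $\nu_j^\top v=\sin\theta$ for all $j$. Thus $\theta(G)=\theta$.

Let $\Omega_j$ be the real skew matrix of norm one that generates rotations in the plane of $v$ and $\nu_j$, oriented so that $\nu_j^\top e^{t\Omega_j}v=\sin(\theta-t)$. Put $\eta=\log(1+\delta)$, define $a>0$ by $a^2=\tanh\big(\pi\theta/(2\eta)\big)$, and let

$$f(\zeta)=\frac\eta\pi\log\frac{1+a\zeta}{1-a\zeta},\qquad U_j=e^{f\Omega_j}.$$

Then $f(0)=0$, $f(a)=\theta$, and $|\operatorname{Im}f|<\eta/2$ on the closed disc. The eigenvalues of $U_j^*U_j=e^{2\mathrm i(\operatorname{Im}f)\Omega_j}$ lie in $(e^{-\eta},e^\eta)$, so $\|U_j^*U_j-I\|<\delta$.

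Replace $U_j$ by a real polynomial with the same values at $0$ and $a$. Take it close enough to preserve this bound and invertibility on the closed disc. The common-interest conjectures

$$H^{(j)}=\Sigma^{1/2}U_j^*U_j\Sigma^{1/2}$$

have misalignment at most $\delta$ and return differences $\Sigma^{-1/2}U_j\Sigma^{1/2}$. Condition (2) holds at $a$ with $w=\Sigma^{-1/2}v$. Hence

$$1-\frac1{\rho^\circ}\ge\frac{1-a^2}{2}=\frac1{e^{\pi\theta/\eta}+1}.$$

The inequality $1/\eta\le1/\delta+1/2$ completes the proof. ∎

### E. Proof of Theorem 3

*1) Part (i):* Rescale $x_k$ and $u_k$ by $\beta^{-k}$. This gives unweighted games on the plant $(A/\beta,B/\beta)$ with the time-varying sets $\beta^{-k}\mathcal U_i$. It suffices to prove the bound without the factor $\beta^t$ for these games. Normalize $\mu=1$, and let $c$ bound the norms of $F_x$ and of every $F_x^{(j)}-F_x$.

Fix a closed-loop trajectory. Let $\mathcal C_t$ be the set of feasible sequences in $\ell^2$ that agree with the realized inputs before time $t$. Let $u^\star$ minimize the potential

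$$V(u)=\tfrac12\langle\mathcal T_Hu,u\rangle+\langle F_xx_0,u\rangle$$

over $\mathcal C_t$, with value $V_t$. Let $u^{(j)}$ be the realized past followed by the plan of agent $j$ at time $t$. It solves the variational inequality for $F^{(j)}(\cdot\,;x_0)$ on $\mathcal C_t$.

Put $\Delta_j=u^{(j)}-u^\star$ and $\epsilon=\chi\delta\|u^\star\|+c|x_0|$. Then $\|F^{(j)}(u^\star)-F(u^\star)\|\le\epsilon$, and $F^{(j)}$ is $\frac12$-strongly monotone. Therefore

$$0\ge\langle F^{(j)}(u^{(j)}),\Delta_j\rangle\ge\tfrac12\|\Delta_j\|^2-\epsilon\|\Delta_j\|+\langle F(u^\star),\Delta_j\rangle .$$

The last inner product is a sum over agents and times. Each term is nonnegative, because $u^\star$ is optimal and $\mathcal C_t$ is a product set. Hence $\|\Delta_j\|\le2\epsilon$, and each term is at most $\epsilon^2/2$.

Replace the entry of $u^\star$ at time $t$ by the realized input. The result lies in $\mathcal C_{t+1}$, so

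$$V_{t+1}\le V_t+n\epsilon^2/2+2n\chi\epsilon^2\le V_t+3n\chi\epsilon^2 .$$

We have $V_t\ge\|u^\star\|^2/4-c^2|x_0|^2$ and $V_0\le0$. Set $\hat V_t=V_t+c^2\big(1+(2\chi\delta)^{-2}\big)|x_0|^2$. Then $\|u^\star\|^2\le4\hat V_t$ and $\epsilon^2\le8\chi^2\delta^2\hat V_t$, so

$$\hat V_{t+1}\le(1+24n\chi^3\delta^2)\hat V_t .$$

The sequence $u^\star$ contains the realized past, and the scaled plant is stable. Thus $|x_t|$ is at most a constant times $|x_0|+\|u^\star\|$. Taking square roots proves part (i).

*2) Construction for part (ii):* Each agent receives auxiliary inputs. A small price keeps the agent from using them, and the other agent overlooks this price.

Fix a real polynomial $f_0$ of degree $k_0$ with $f_0(0)=0$, $f_0(1)=1$ and $|\operatorname{Im}f_0|\le1/16$ on $\mathbb T$. One is obtained by approximating $g/q$ with $q=65$. Let $f=\gamma f_0$, where $\gamma\in[1/2,2]$ is chosen later. Below, $C$ denotes absolute constants.

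With $\Omega$ from Section III-A and $v,v_\perp$ from Appendix C, define

$$H_\pm=(I\pm f\Omega)^*(I\pm f\Omega),\qquad\ell_1,\ell_2=\zeta^{k_0}\big(2(f-\bar f)v^\top\pm\tfrac12v_\perp^\top\big).$$

The $\ell_i$ are causal polynomial filters with $\|\ell_i\|^2\le1/2$, and $H_\pm\succeq\frac34I$ by (4). Since $\Omega=v_\perp v^\top-vv_\perp^\top$, we have $\ell_1^*\ell_1-\ell_2^*\ell_2=H_+-H_-$. We may therefore define

$$H_0=H_++\ell_2^*\ell_2=H_-+\ell_1^*\ell_1 .$$

Agent $i$ controls $(u_i,w_i,y_i)\in\mathbb R\times\mathbb R^T\times\mathbb R$, subject to $y_i\ge\eta\|w_i\|_1$. The constant $\eta>0$ and the integer $T$ are chosen below. Write $u=(u_1,u_2)$ and

$$\hat w_{i,t}=T^{-1/2}\sum_{k=1}^T(w_{i,t+k})_k .$$

Each entry of $w_i$ appears in exactly one such sum, so $\|\hat w_i\|\le\|w_i\|$. On two-sided square-summable sequences, consider the shift-invariant quadratic forms

$$\mathcal J=\langle H_0u,u\rangle+\sum_{i=1}^2\big(\|w_i\|^2+\|y_i\|^2-2\langle\hat w_i,\ell_iu\rangle\big),$$

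$$\mathcal J^{(j)}=\mathcal J+2\sigma\sum_sy_{j,s}\,u_{j,s-2T},\qquad\sigma=\delta/10 .$$

We have $H_0-\ell_1^*\ell_1-\ell_2^*\ell_2\succeq\frac14I$ and $2|\langle\hat w_i,\ell_iu\rangle|\le\frac9{10}\|w_i\|^2+\frac{10}9\|\ell_iu\|^2$. The symbol of $\mathcal J$ therefore lies between $I/10$ and $CI$. This gives an absolute $\chi$, and misalignment at most $\delta$.

Proposition 2 with $p=1$ realizes the three forms as common-interest games on a plant that stores past inputs. Agent $j$ then minimizes $\mathcal J^{(j)}$ over future inputs, given the past.

Let $\rho=1+1/T$ and take the past

$$u_{1,t}=u_{2,t}=\rho^t,\qquad w_{i,t}=0,\qquad y_{i,t}=0\qquad(t<0).$$

The two agents' problems are mirror images, so we study that of agent 1.

*3) A comparison plan:* Let $u^\star$ minimize $\langle H_+u,u\rangle$ given this past, with value $V$. It satisfies $((I+f\Omega)u^\star)_t=0$ for $t\ge0$. In particular, $u^\star_{1,0}=f(1/\rho)$.

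The polynomial $1+f^2$ has no zeros in the closed disc for any $\gamma\in[1/2,2]$. By compactness there is an absolute $\lambda<1$ such that

$$|u_t^\star|+|(\ell_iu^\star)_t|\le C\lambda^t\quad(t\ge0),\qquad|(\ell_iu^\star)_t|\le C\rho^t/T\quad(t<0). \tag{16}$$

The second bound holds because $v_\perp^\top u$ vanishes on the past and $|f(1/\rho)-f(\rho)|\le C/T$.

Extend $u^\star$ to a feasible plan as follows. Set $w_1=0$ and $y_1=0$. Set $(w_{2,t+k})_k=T^{-1/2}(\ell_2u^\star)_t$ for $t\ge0$ and $1\le k\le T$, with all other entries zero. Set $y_{2,s}=\eta\|w_{2,s}\|_1$. Young's inequality and (16) give $\|y_2\|\le C\eta$. The cost of this plan is

$$V+\sum_{t<0}|(\ell_2u^\star)_t|^2+\|y_2\|^2\le V+C(T^{-1}+\eta^2). \tag{17}$$

*4) The optimal plan:* For any feasible plan, write $u=u^\star+\Delta$ and $R^2=\|\Delta\|^2+\|w_1\|^2+\|y_1\|^2$. The summand $i=2$ in $\mathcal J$ is at least $-\|\ell_2u\|^2$, and $\langle H_+u,u\rangle=V+\langle H_+\Delta,\Delta\rangle$. For $\sigma\le1/20$, the remaining terms that are quadratic in $(\Delta,w_1,y_1)$ are at least

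$$\tfrac34\|\Delta\|^2-\sqrt2\,\|\Delta\|\|w_1\|+\|w_1\|^2+\|y_1\|^2-\sigma R^2\ge R^2/10 .$$

Hence

$$\mathcal J^{(1)}\ge V+\frac{R^2}{10}+2\sigma\sum_{s\ge0}y_{1,s}u^\star_{1,s-2T}-2\langle\hat w_1,\ell_1u^\star\rangle. \tag{18}$$

For $0\le s<2T$ we have $u^\star_{1,s-2T}\ge e^{-2}$. By the constraint, these values of $s$ contribute at least

$$2e^{-2}\sigma\eta\sqrt T\sum_{0\le t<T}|\hat w_{1,t}| .$$

Choose $T=\lceil(C_1/(\sigma\eta))^2\rceil$, where $C_1$ is a large absolute constant. By (16), this contribution then dominates the terms $0\le t<T$ of the last inner product in (18). Again by (16), the other linear terms sum to at least $-C(\sigma+T^{-1/2})R$.

Comparison with (17) shows that the optimal plan has $R\le C(\eta+\sigma+T^{-1/2})$. Fix a small absolute $\eta$, and then a small $\delta_0$. For $\delta\le\delta_0$, the first action of agent 1 satisfies

$$|u_{1,0}-\gamma|\le R+|f(1/\rho)-\gamma|\le1/4. \tag{19}$$

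*5) A growing trajectory:* In $\mathcal J^{(1)}$, the variables $(w_{1,0},y_{1,0})$ are coupled only to past inputs. By (16), the terms that contain them sum to at least

$$|w_{1,0}|^2+y_{1,0}^2+2\big(e^{-2}\sigma\eta-CT^{-3/2}\big)\|w_{1,0}\|_1 .$$

The coefficient in parentheses is nonnegative for large $C_1$. Agent 1 therefore applies $w_{1,0}=0$ and $y_{1,0}=0$.

By uniform strong convexity, the optimal plan is continuous in $\gamma$. By (19), some $\gamma\in[1/2,2]$ gives $u_{1,0}=1$. By symmetry, agent 2 also applies $(1,0,0)$.

The input history at time $1$ is then $\rho$ times the history at time $0$, so $x_1=\rho x_0$. The input sets are cones, so the feedback is positively homogeneous. It follows that $x_t=\rho^tx_0$ for all $t$, with $\rho=1+1/T\ge1+c\delta^2$. ∎
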